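# Synchrony Cannot Replace Names in Multi-Agent Path Planning with Two or More Crashes

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent path planning with crash faults, a crashed agent blocks its vertex forever. Its neighbors notice it through a failure detector, which may or may not name it. Okumura and Tixeuil asked whether names add power under synchronous execution. We show that they do, on undirected graphs, for every crash bound $f\ge2$: some instance tolerates $f$ crashes with names but not two crashes without them. We also show that the synchronous anonymous model and the sequential named model are incomparable for every $f\ge2$, whereas the former is strictly stronger for $f=1$. Finally, with two crashes, some $n$-agent instances require $n-7$ distinct labels, and no fixed sensing range makes up for anonymity.

## 1 Introduction

When a robot breaks down in a shared workspace, the others must find a way around it. Okumura and Tixeuil (2023) formalized this task as *multi-agent path planning with crash faults (MAPPCF)*. Plans are prepared offline, and at runtime an agent senses only adjacent vertices. Execution is synchronous (SYN) or sequential (SEQ), and the failure detector is named (NFD) or anonymous (AFD).

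They proved that SYN is strictly stronger than SEQ, and that NFD is strictly stronger than AFD in SEQ. Whether names help in SYN was posed as an open question, and SYN+AFD was not compared with SEQ+NFD. The answer determines whether a dead robot has to remain identifiable.

There is good reason to expect that a clock can replace names. If each agent moves only in its own time slots, anyone watching a vertex knows who entered it. Agents can also pass on what they know by moving, and on an undirected graph they can walk back to look again. A separation has to defeat every such strategy.

This paper makes three contributions, all for undirected graphs.

**We settle the two remaining comparisons.** For every $f\ge2$, one instance tolerates $f$ crashes in SYN+NFD but not two in SYN+AFD. Another tolerates $f$ crashes in SEQ+NFD but not in SYN+AFD.

**We bound how far the detector can be weakened.** In SYN with two crashes, a detector may need $n-7$ distinct labels for $n$ agents. An anonymous detector may fail even when its range is within five of the diameter of the graph. Both bounds are tight up to additive constants.

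**We show when one crash is different.** For $f=1$, names can be removed from any solution in which, absent crashes, agents enter only vacant vertices. This covers all SEQ solutions. We leave open whether it extends to all SYN solutions.

Section 2 fixes the model and Section 3 states the resulting relationships. Sections 4–6 present the three contributions. Section 7 reviews related work and Section 8 concludes.

## 2 Problem Definition

We use the model of Okumura and Tixeuil (2023), but keep the crash bound $f$ separate from the instance.

**Instance.** An instance consists of a finite undirected graph $G=(V,E)$ and $n$ agents with distinct starts and distinct goals. An agent is *home* when it stands on its goal. If the goal of $i$ is a leaf, its unique neighbor $p_i$ is the *porch* of $i$.

**Crash and Failure Detector.** An agent is *correct* until it crashes. It then becomes a *wreck* and never leaves its vertex. An observation tells an agent whether each adjacent vertex is vacant, holds a correct agent, or holds a wreck. NFD also identifies each wreck, while AFD does not. Neither identifies correct agents.

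**Plan.** A plan is a finite list of paths with rules for switching between them. Equivalently, it is a deterministic finite-state controller that maps its state and observation to a new state and a move or wait. Indeed, a path with a progress index is a state. Conversely, each controller transition can be written as its own two-vertex path, with a switch at the second vertex.

**Execution Models.** In step $t=0,1,\dots$ of SYN, some agents may crash, then all correct agents observe, and then they move simultaneously. "Time $t$" is the beginning of step $t$. Vertex and swap collisions are forbidden.

In SEQ, an unknown schedule activates one agent at a time, each infinitely often. An activated correct agent observes and may move to a vacant neighbor. Crashes occur between activations.

**Solution.** An *$f$-solution* is a set of plans such that every execution with at most $f$ crashes is collision-free, and every agent that never crashes eventually stays home.

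## 3 Preliminary Analysis

### 3.1 Model Power

For a fixed $f$, model $X$ is *weakly stronger* than $Y$ if every instance with an $f$-solution in $Y$ has one in $X$. It is *strictly stronger* if, in addition, the converse fails. The models are *incomparable* if neither is weakly stronger than the other.

We use three facts from Okumura and Tixeuil (2023, Theorems 1 and 2).

- **(F1)** In either execution model, NFD is weakly stronger than AFD.
- **(F2)** Running an $f$-solution for SEQ in round-robin order gives an $f$-solution for SYN with the same detector. Its agents enter only vacant vertices.
- **(F3)** Some two-agent instance (their Figure 3) has a 1-solution in SYN but none in SEQ.

With two agents, names carry no information and a second crash is irrelevant. Thus (F3) holds for either detector and every $f\ge1$.

```
        SYN+NFD              SYN+NFD
        /     \                 :
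  SYN+AFD     SEQ+NFD        SYN+AFD
        \     /                 |
        SEQ+AFD              SEQ+NFD

    (a) f unrestricted      (b) f = 1
```

*Figure 1: Relationships among the models. A solid line means that the upper model is strictly stronger, and a dotted line that it is weakly stronger. In (a), $f$ is part of the instance, as in the original definition.*

**Theorem 1.** *For every $f\ge2$, SYN+NFD is strictly stronger than SYN+AFD, and SYN+AFD is incomparable with SEQ+NFD. For $f=1$, SYN+AFD is strictly stronger than SEQ+NFD.*

*Proof.* The first claim follows from (F1) and Theorem 2, and the second from (F3) and Theorem 3. The third follows from (F2), (F3) and Theorem 5. ∎

### 3.2 Necessary Condition

The goal of a correct agent is *reserved* for it. Its porch is also reserved for it whenever it is not home. The next lemma adapts the condition on goals in Okumura and Tixeuil (2023, Theorem 4).

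**Lemma 1.** *In an execution of a 2-solution with at most one crash, no correct agent stands on a vertex reserved for another agent.*

*Proof.* Otherwise, crash it there and let no one crash afterwards. The other agent can never get home. ∎

## 4 Separating Named from Anonymous Detectors

**Theorem 2.** *For every $f\ge2$, there is an instance $H_f$ with $O(f^2)$ vertices that has an $f$-solution in SYN+NFD and no 2-solution in SYN+AFD.*

*Proof.*

*A. Construction of $H_f$:* Let $k=f+1$. There are $k$ *houses*. Each has one *keeper*, $2k$ *couriers* and $2k$ *guests*. Its keeper and couriers are its *residents*. Every agent has its own start, its own porch, and a leaf goal attached to that porch.

The *room* $R_h$ of house $h$ consists of the starts of its residents and one spare vertex. The keeper's start is the *door* $x_h$. The *yard* $Y$ consists of the starts of all guests. The remaining edges are as follows.

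1. Each room is a clique.
2. The yard and the porches of all residents together form one clique.
3. Every door is adjacent to the porch of every courier, of every house.
4. The porch of each guest of $h$ is adjacent to all of $R_h$ and to the porches of all residents of $h$.

The idea is that no outsider can look at a door until some courier has come out. By then, one door has held two different agents unobserved. If a wreck blocks that door, the guests must use the dead agent's porch, but they cannot tell which porch that is.

*B. There is no 2-solution in SYN+AFD:* Suppose there is one. Let $t$ be the first time at which a courier stands on a door in the crash-free execution.

Up to and including time $t$, all residents are in their rooms and all guests are in $Y$. Indeed, a first departure would be one of the following:

- a guest enters a resident's porch;
- a resident enters a guest's porch;
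- a keeper enters a courier's porch.

No goal is adjacent to a room or to $Y$, so the owner of that porch is not home, and Lemma 1 is violated. The same argument shows that $t$ is finite, since otherwise no one would get home.

Let courier $c$ stand on $x_h$ at time $t$. Consider two executions with one crash each. In $E_1$, the keeper of $h$ crashes at time $0$. In $E_2$, courier $c$ crashes at time $t$. Both wrecks lie on $x_h$.

Let $O$ consist of all vertices except $R_h$ and the porches and goals of the residents and guests of $h$. The only vertices outside $O$ that are adjacent to $O$ are $x_h$ and the resident porches of $h$. We prove by induction that at every time $\tau$:

- **(i)** in both executions, all residents of $h$ are in $R_h$;
- **(ii)** every other agent is in $O$, with the same position and state in both executions.

Both statements hold at time $0$. Assume they hold at time $\tau$. Then $O$ looks the same in both executions, and the resident porches of $h$ are vacant. If $\tau<t$, then $E_2$ is still crash-free, so no agent in $O$ is adjacent to $x_h$. If $\tau\ge t$, then $x_h$ shows an anonymous wreck in both executions. Hence the agents in $O$ make the same observations and the same moves.

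None of them enters $x_h$, which is either out of reach or blocked. Suppose one enters the porch of a resident $i$ of $h$. It does so in both executions. In at least one of them $i$ is correct, and by (i) it cannot be home at time $\tau+1$. This contradicts Lemma 1, so (ii) holds at time $\tau+1$.

Statement (i) is already known for $E_2$ up to time $t$. In all other cases the door holds a wreck, so a resident can leave $R_h$ only through a guest porch of $h$. These porches are reserved, by (ii). This completes the induction.

By (ii), the guests of $h$ never get home, a contradiction.

*C. There is an $f$-solution in SYN+NFD:* Agents act one at a time, in prearranged turns of four steps. Fix an order on the residents of each house.

In Stage 1, each keeper moves to its spare vertex. Then each courier takes a turn. If its door is vacant, it walks through the door and its porch to its goal.

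Call a porch a *lookout* if its owner got home in Stage 1. Guests know the lookouts, having seen them occupied and then vacant. Some house loses no resident in this stage, so there are at least $2k>f$ lookouts.

Stage 2 treats the houses one after another. In house $h$ the guests take one turn each. After each guest's turn, all residents of $h$ take a turn in order.

A guest steps onto a vacant lookout and observes $x_h$. It then walks through an *entrance* and its own porch to its goal. The entrance, which may be the lookout itself, is chosen as follows.

- **(a)** If $x_h$ is vacant, choose any courier porch of $h$ without a wreck.
- **(b)** If $x_h$ holds the wreck of resident $i$ and $p_i$ holds no wreck, choose $p_i$.
- **(c)** Otherwise, choose $p_j$ for the first resident $j$ of $h$ whose porch holds no wreck.

A resident still in its room looks for a vacant porch of a guest of $h$ whose turn is over. If there is one, it walks through that porch and its own porch to its goal.

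We show by induction over turns that *an agent enters another's porch only when the owner is home or crashed.* While this invariant holds, every agent finds its own porch vacant when it needs it. Hence an agent that sets out for its goal is home or crashed by the end of its turn. Between turns, porches hold only wrecks.

The invariant is therefore clear for lookouts, for residents' moves, and in case (b). In case (a) the door never held a wreck, so every courier of $h$ got home or crashed in Stage 1.

In case (c), suppose that $j$ is correct and still in its room. Let $i$ be the wreck on the door. Let $D$ be the set of guests of $h$ that have crashed on resident porches. If a resident of $h$ never reached its porch, that porch is not a lookout, so any wreck on it belongs to $D$. In particular, the wreck on $p_i$ belongs to $D$.

Resident $j$ has had a turn since the turns of all members of $D$, and it did not leave. So the $|D|$ porches of these guests hold wrecks, which must be residents of $h$. These residents precede $j$ in the order, because a porch available to a later resident would have been available to $j$ just before.

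None of these $|D|$ residents reached its own porch. By the choice of $j$, all their porches hold wrecks. Together with the wreck on $p_i$, this gives $|D|+1$ members of $D$, a contradiction. The invariant follows.

All moves enter vacant vertices, one at a time, so there is no collision. Every correct guest gets home in its turn. After the last guest of $h$, at most $f$ of the $2k$ guest porches are blocked, so every remaining correct resident gets home too. ∎

Part C uses the clock to infer that an agent is home or crashed. In SEQ, agents can instead wait on their porches to signal this fact.

**Theorem 3.** *For every $f\ge2$, there is an instance $H_f^+$ that has an $f$-solution in SEQ+NFD and none in SYN+AFD.*

*Proof.*

*A. Construction of $H_f^+$:* Add $f-2$ *extra* agents to $H_f$. Each has a leaf goal and starts on its own porch. These porches join the clique containing $Y$, and are also adjacent to all guest porches.

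*B. There is no $f$-solution in SYN+AFD:* Crash all extra agents at time $0$. Their porches can never be entered and always look the same. An $f$-solution would thus induce a 2-solution of $H_f$, contradicting Theorem 2.

*C. Plans for SEQ+NFD:* In each house, call $k$ couriers and $k$ guests *low*, and the other couriers and guests *high*. Order the residents of a house with low couriers first, then high couriers, then the keeper. Order all guests so that low guests come first.

A courier's *seat* is its start, and a keeper's seat is the spare vertex. The *transit porches* are those of low couriers, keepers and extra agents. A house is *flagged* if one of its high courier porches is occupied, by a correct agent or by a wreck.

Each rule is evaluated on the current observation. An agent waits if its rule offers no vacant target.

- **(P)** An agent on its own porch moves to its goal, with two restrictions. A high courier does so only if no correct agent is in $Y$ or on a transit porch. A high guest of $h$ does so only if no correct agent is in $R_h$.
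- **(R1)** A keeper on the door moves to its seat.
- **(R2)** A seated resident of $h$ acts only if no correct agent is on $x_h$, on an earlier seat, or on a low guest porch of $h$. If it is a courier and $x_h$ is vacant, it moves there. Otherwise, if a high guest porch of $h$ is occupied, it moves to a low guest porch of $h$.
- **(R3)** A courier on the door, or a resident on a guest porch, moves to its own porch.
- **(G1)** A guest in $Y$ acts only if no correct agent is on an earlier guest's start or on a transit porch. It moves to a low courier porch of a flagged house.
- **(G2)** A guest of $h$ on a courier porch of another house acts as follows.
  - If $h$ is flagged, or $x_h$ holds the wreck of a high courier, it moves to a low courier porch of $h$.
  - Otherwise, if $x_h$ holds the wreck of some $i$, it moves to $p_i$ or to an extra agent's porch. If all these $f-1$ porches hold wrecks, it moves to a low courier porch of $h$ instead.
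- **(G3)** A guest of $h$ on the porch of a resident of $h$, or of an extra agent, moves to its own porch.

*D. No needed porch holds a wreck:* Call an agent *cleared* once it has crashed or reached its own porch. Extra agents are cleared from the start.

When a high courier leaves its seat, (R2) has checked every possible position of an uncleared low courier of its house. So all these low couriers are cleared. Likewise, by (G1), all low guests are cleared once a high guest leaves $Y$. High porches are entered only by their owners.

Consequently, an agent enters the porch of another, uncleared agent only in the last alternative of (G2). At that point $f$ crashes have occurred, so the entering guest cannot crash. Thus the porch of an uncleared guest is vacant. The porch of an uncleared resident is vacant or holds a correct guest to which (G3) applies.

*E. All correct agents get home:* Each agent moves at most four times. Consider the configuration after the last move and the last crash. Every agent is activated again, so no correct agent can move.

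By part D, no correct guest is in the situation of (G3). Hence the porches of all uncleared agents are vacant. By (R1), (R3) and (P), no correct agent is on a door or a low guest porch. A correct agent on a transit porch must be a guest in the situation of (G2), and by (G1) there is at most one.

Suppose a correct guest is in $Y$ or on a transit porch. It has been on such vertices all along, so no high courier has moved to its goal. Take any house whose door holds no wreck. No correct courier is seated there, since the first one could move. One of its $k$ high couriers is correct and therefore stands on its porch. So every house without a wreck on its door is flagged, and there is at least one such house.

Every house has a low courier porch without a wreck. A guest in the situation of (G2) could therefore move. If there is no such guest, the first correct guest in $Y$ could move. Both are impossible, so every correct guest is home or on its own porch.

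Next, suppose a correct resident of $h$ is seated. Then no high guest of $h$ has moved to its goal, so one of them stands on its porch. Some low guest porch of $h$ is vacant, and the first correct seated resident could move. This is again impossible.

Any correct agent that is not home is therefore a high agent on its own porch. Its condition in (P) now holds, so there is no such agent. ∎

## 5 Partial Names and Longer Range

We consider two possible substitutes for NFD. A *$q$-label detector* reports, for each adjacent wreck $i$, a label $\lambda(i)\in\{1,\dots,q\}$. The planner may choose $\lambda$ after seeing the instance. A *range-$\rho$ AFD* reports anonymously on all vertices within distance $\rho$, even through occupied vertices.

**Theorem 4.** *The following hold in SYN.*

1. *For every $n\ge9$, some $n$-agent instance has a 2-solution with NFD, but none with a $q$-label detector for $q<n-7$.*
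2. *For every $\rho\ge2$, some nine-agent instance of diameter at most $\rho+5$ has a 2-solution with the ordinary NFD, but none with a range-$\rho$ AFD.*

The proof appears in Appendix A.

Both bounds are tight up to their additive constants. With $n$ labels we recover NFD. If the range is at least the diameter, every agent sees each crash when it happens. By simulating all plans, it knows who stood on that vertex.

## 6 Removing Names under a Single Crash

Call a SYN solution *cautious* if, in its crash-free execution, every move enters a vertex that was vacant at the beginning of the step. Behavior after a crash is unrestricted.

**Theorem 5.** *Every instance with a cautious 1-solution in SYN+NFD has a 1-solution in SYN+AFD.*

Once the only crash has occurred, agents can safely communicate by moving, provided they have room. Appendix B proves the following precise version.

**Lemma 2.** *For every instance, there is a SYN+AFD procedure of fixed length, which each agent begins either alert or not, with the following properties. If no agent is alert, no agent moves. Suppose instead that the only wreck lies on $x$ from the beginning. Then no collision occurs, all agents end where they began, and in each component $K$ of $G-x$:*

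1. *if no alert agent in $K$ has a vacant neighbor, no agent in $K$ moves;*
2. *otherwise, every agent in $K$ moves at least once, and learns $K$ and the position of each agent in $K$.*

*Proof of Theorem 5.*

*A. Construction of the plans:* Let $\Pi$ be the cautious solution. Let $C_0,C_1,\dots$ be its crash-free configurations, which are eventually constant.

The new plans run pause $0$, main step $0$, pause $1$, main step $1$, and so on. An agent becomes *alert* forever if, in pause $t$ or main step $t$, its observation differs from its crash-free observation in $C_t$. In main step $t$, alert agents wait and all others make their move from $C_t$ to $C_{t+1}$.

Each pause runs the procedure of Lemma 2. For this purpose, only agents that became alert before the pause count as alert. An agent that moves during a pause abandons the schedule when the pause ends. It follows a precomputed collision-free solution for the component and positions it has learned, and then stays home.

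These plans are finite-state. Main steps are collision-free, because moving agents have distinct targets that they see to be vacant. Without a crash, everyone gets home.

Now let an agent crash on $x$ during pause $t_0$ or main step $t_0$. Let $E$ be the execution of $\Pi$ in which the same agent crashes at time $t_0$, also on $x$. Different components of $G-x$ do not interact, so fix one component $K$.

*B. Some agent in $K$ moves during a pause:* By Lemma 2, all agents in $K$ abandon the schedule together, with the same knowledge. Their configuration arose from $C_{t_0}$ by collision-free steps within $K$. Reversing these steps and then following $E$ takes them all home. So the required precomputed solution exists.

*C. No agent in $K$ ever moves during a pause:* For $t\ge t_0$, compare our execution after the observations of main step $t$ with $E$ after the observations of step $t$. We claim that within $K$:

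- **(i)** each non-alert agent is at its position in $C_t$ in both executions, and has made only crash-free observations in $E$;
- **(ii)** the remaining agents occupy the same set $F_t$ of vertices in both executions.

This holds for $t=t_0$. Assume it for $t$. By (i), non-alert agents make the same moves in both executions.

No one in $K$ moves in pause $t+1$, so no vertex of $F_t$ has a vacant neighbor at that point. Each such neighbor is therefore $x$, a vertex of $F_t$, or the new position of a non-alert agent. Since $E$ is collision-free, its agents on $F_t$ can only permute themselves within $F_t$.

Hence the same vertices of $K$ are occupied in both executions after the step. Each previously non-alert agent makes the same next observation in both, apart from the name of the wreck. This proves the claim for $t+1$.

An agent that never becomes alert gets home. An agent that becomes alert stays forever on some vertex $v$, which it also visits in the crash-free execution of $\Pi$. By (ii), correct agents occupy $v$ forever in $E$, so $v$ is a goal. In the crash-free execution of a 1-solution, no agent visits another's goal, since it could crash there. Thus $v$ is the agent's own goal. ∎

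## 7 Related Work

**Path Planning with Faults.** The closest work is Okumura and Tixeuil (2023). Their separation of NFD from AFD in SEQ makes an agent choose between two goals, of which only the dead agent's is safe. We reuse this dilemma. The new ingredient is a way to preserve it when agents share a clock and can signal to each other.

Fioravantes et al. (2025) study local repair of multi-agent pathfinding schedules after temporary malfunctions. Ogorelysheva et al. (2026) isolate anomalies by fencing off parts of the workspace. To our knowledge, the two comparisons settled here had remained open. Cautiousness is the usual prohibition of following conflicts (Stern et al. 2019), applied only to the crash-free execution.

**Failure Detectors and Anonymity.** Failure detectors are due to Chandra and Toueg (1996). Bonnet and Raynal (2013) study them in anonymous systems, and Delporte-Gallet et al. (2013) ask how many identifiers Byzantine agreement requires. In MAPPCF, agents have distinct plans and only observations are anonymous. Our impossibility proofs use the standard indistinguishability method (Lynch 1989).

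**Communication by Movement.** Dieudonné et al. (2009) use robot movements to transmit messages. Lemma 2 combines this idea with the shifting of vacant vertices familiar from pebble motion (Kornhauser, Miller, and Spirakis 1984).

## 8 Conclusion and Discussion

With the crash bound treated as part of the instance, all relationships among the four MAPPCF models are now determined. Under two crashes, neither a clock, a small set of labels, nor a fixed sensing range substitutes for names. Two questions remain.

- **One crash with following moves:** Are SYN+NFD and SYN+AFD equivalent for $f=1$? By Theorem 5, a separating instance could have no cautious solution.
- **Restricted workspaces:** Our instances use dense subgraphs. We do not know whether the separations hold on grids.

## References

- Bonnet, F.; and Raynal, M. 2013. Anonymous asynchronous systems: the case of failure detectors. *Distributed Computing* 26.
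- Chandra, T. D.; and Toueg, S. 1996. Unreliable failure detectors for reliable distributed systems. *Journal of the ACM* 43(2).
- Delporte-Gallet, C.; et al. 2013. Byzantine agreement with homonyms. *Distributed Computing* 26.
- Dieudonné, Y.; Dolev, S.; Petit, F.; and Segal, M. 2009. Deaf, dumb, and chatting asynchronous robots. *OPODIS*.
- Fioravantes, F.; Knop, D.; Melissinos, N.; and Opler, M. 2025. When agents break down in multiagent path finding. arXiv:2508.03777.
- Kornhauser, D.; Miller, G.; and Spirakis, P. 1984. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *FOCS*.
- Lynch, N. A. 1989. A hundred impossibility proofs for distributed computing. *PODC*.
- Ogorelysheva, N.; et al. 2026. No need to stop the fleet: localized anomaly isolation via dead zones in AGV fleets. arXiv:2610.08524.
- Okumura, K.; and Tixeuil, S. 2023. Fault-tolerant offline multi-agent path planning. *AAAI*. arXiv:2211.13908.
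- Stern, R.; et al. 2019. Multi-agent pathfinding: definitions, variants, and benchmarks. *SoCS*.

# Appendix

## A Proof of Theorem 4

*A. Construction of the instances:* There are $\ell$ keepers and four couriers (the residents), three guests, and one *usher*. Couriers and guests have leaf goals with private porches. The residents start in a room $R$ with door $x$.

- For part 1, let $\ell=n-8$ and $d=2$. The room contains a path beginning at $x$, filled by the keepers and then the couriers. It also contains one parking vertex per keeper, whose only neighbor in $R$ is $x$.
- For part 2, let $\ell=1$ and $d=\rho$. The room is a fully occupied five-vertex clique, with the keeper on $x$.

A path $x,m_1,\dots,m_d,u$ leads to the usher's start $u$. The guests' starts are adjacent to $u$, and with $u$ they form the *lobby*. A *hall* consists of $d$ layers of three vertices, with consecutive layers completely joined. The remaining edges are:

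| Vertex | Adjacent to |
|---|---|
| each guest's porch | all of $R$, the first hall layer |
| each keeper's goal | $m_1$, the first hall layer |
| each courier's porch | $m_d$, the whole lobby, the last hall layer |
| the usher's goal | $m_d$, all courier porches |

The distance from the lobby to $R$ is $d+1$. A cycle of length $2d+3$ runs through $x,m_1,\dots,m_d$, a courier porch, the hall and a guest porch. Every vertex is within distance two of this cycle, so the diameter is at most $d+5$.

Let $O$ consist of the lobby, $m_1,\dots,m_d$, and the usher's goal.

*B. There is no 2-solution with the substitute detector:* Suppose there is one. Lemma 1 applies to it, as its proof does not depend on the detector. Let $t$ be the first time at which a courier stands on $x$ in the crash-free execution.

We claim that up to and including time $t$, residents stay in $R$ and all other agents stay on their starts. The lobby is a fully occupied star, so no one moves in it unless someone leaves it. By Lemma 1, a first departure from $R$ or the lobby takes the usher to $m_d$ or a keeper to $m_1$. Crash that agent on arrival.

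- If the usher lies on $m_d$, confine attention to $R\cup\{m_1,\dots,m_{d-1}\}$ for the couriers and to the lobby for the guests. The only unblocked exits are guest porches, keepers' goals and courier porches.
- If a keeper lies on $m_1$, use $R$ for the couriers and $O\setminus\{m_1\}$ for the guests. The only unblocked exits are guest porches and courier porches.

In both cases, no courier or guest can get home in one step from these sets. By induction, all exits remain reserved and no courier or guest ever leaves, a contradiction. This proves the claim, and also shows that $t$ is finite.

In part 1 the room is a tree, and agents cannot overtake on its path. So all $\ell$ keepers and one courier stand on $x$ at some time up to $t$. If $q\le\ell$, two of them share a label. Choose these two. In part 2, choose the keeper and the courier that is on $x$ at time $t$.

For each chosen agent, consider the execution in which it alone crashes, on $x$, at a time at most $t$. We show by induction that in both executions:

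- all residents stay in $R$;
- all other agents stay in $O$, with the same positions and states in both, and agree with the crash-free execution up to time $t$.

Before time $t$, the non-residents are in the lobby and $R$ is out of range. They therefore make their crash-free observations. From time $t$ on, both executions have a wreck on $x$. In part 1, this is the only vertex of $R$ visible from $O$, and the labels agree. In part 2, the other four vertices of $R$ hold correct agents in both executions. All vertices outside $R\cup O$ are vacant.

So the non-residents move identically. The unblocked exits from $O$ are keepers' goals and courier porches. Each is reserved in at least one of the executions, so none is used. Residents stay in $R$ before the crash by the claim. Afterwards their only exits are the reserved guest porches.

The induction shows that no guest gets home, a contradiction.

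*C. There is a 2-solution with NFD:* Apart from one rotation, agents move one at a time in sufficiently long prearranged turns, and only onto vacant vertices.

*Stage 1.* In part 1, the keepers walk in order through $x$ to their parking vertices. Then the first courier walks through $x,m_1,\dots,m_d$ and its porch to its goal. An agent that is blocked before $x$ stops.

In part 2, all residents see each other. If the keeper is correct in the first step, it rotates with the first two correct couriers around their triangle. The courier that arrives on $x$ walks home as in part 1.

Afterwards $x$ is vacant or holds a resident's wreck. Moreover, either the correct lobby agents have seen a courier enter and leave its porch, or some resident has crashed.

*Stage 2.* The usher goes home through $m_d$. If $m_d$ holds a wreck, that wreck is a courier, and the usher uses that courier's porch instead.

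*Stage 3.* Each guest in turn walks along $u,m_d,\dots,m_1,x$. If it reaches $x$, it goes through its porch to its goal. Otherwise a wreck stops it, and it selects an entrance:

- for a keeper's wreck, which must lie on $x$, that keeper's goal;
- for a courier's wreck, that courier's porch;
- for any other wreck, the porch of the courier it saw going home.

If the third choice does not exist, a resident has crashed as well. If the selected entrance holds a wreck, that is also a second crash. In these two cases no further crash can occur, and the guest selects any vacant courier porch.

The guest walks to its entrance, returning to the lobby if the entrance is a courier porch. It then crosses the hall to its own porch and goal. Two wrecks cannot block a hall layer.

*Stage 4.* Each resident still in $R$ goes home through a vacant guest porch and the hall. At least one of the three guest porches is vacant.

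An agent enters another's porch or goal only if the owner no longer needs it, or if no further crash can occur. Hence no correct agent finds its own porch or goal blocked, and all correct agents get home. ∎

## B Proof of Lemma 2

*A. The procedure:* A *fact* has the form "agent $i$ began the procedure on $v$" or "the wreck is on $v$." Each agent knows its own starting fact, and learns the wreck's position if it sees the wreck.

There are $2n$ rounds. An agent is *active* in a round if it began alert, or if in an earlier round it saw a neighboring vertex change between vacant and occupied. Only active agents move.

A round runs through all sequences $w$ of at most $2|V|$ oriented edges, in a fixed order. For each $w$ it does the following.

1. For each edge $(u,v)$ of $w$, spend one step. An active agent on $u$ moves to $v$ if $v$ is vacant.
2. For each oriented edge $(u,v)$ of $G$ and each possible fact $\varphi$, spend two steps. An active agent on $u$ that knows $\varphi$ and sees $v$ vacant moves to $v$ and back. Any other agent that sees $u$ or $v$ change between the two steps learns $\varphi$.
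3. Undo the moves of item 1 in reverse order.

At most one agent moves per step, always to a vacant vertex, and all positions are restored. Only true facts are learned. If no alert agent in $K$ has a vacant neighbor, no one in $K$ can make a first move. It remains to prove property 2.

We use two operations inside a connected vertex set that contains a vacant vertex and at least one agent, all of its agents being active. Any vertex can be *filled* by walking a nearest agent to it. Any vertex can be *emptied* by shifting agents along a shortest path from it to a vacant vertex. Each operation takes fewer than $|V|$ moves.

*B. All agents in $K$ become active:* Delete from $K$ the vertices of inactive agents. Let $S$ be a remaining component that contains an alert agent and a vacant neighbor of it. If $K$ has an inactive agent, then one is adjacent to some $v\in S$. Some sequence $w$ fills or empties $v$, so this agent is active in the next round.

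After $n-1$ rounds all agents in $K$ are active. Each of them moves in the next round, since its vertex can be emptied.

*C. All facts spread through $K$:* Call two agents *linked* if a path with only vacant inner vertices joins their initial positions in $K$. Since $K$ is connected, so is the graph of links.

Let $a$ and $b$ be linked. Walk $a$ until it is adjacent to $b$. Take a shortest path from this pair to a vacant vertex, and empty its second vertex without moving $a$ or $b$. If that vertex is not adjacent to $b$, move $a$ onto it.

Now $b$ has a vacant neighbor $v$, and $a$ is adjacent to $b$ or to $v$. This took at most $2|V|$ moves, so it happens for some $w$. In item 2, agent $a$ then learns everything that $b$ knew at the beginning of the round.

If $x$ has a neighbor in $K$, that neighbor can be filled. So some agent sees the wreck by round $n$. After $n-1$ more rounds, every agent in $K$ knows the positions of all agents in $K$, and knows $x$ if $x$ is adjacent to $K$.

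This information determines $K$. It is the agent's component in $G-x$ if a wreck was reported, and its component in $G$ otherwise. ∎
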